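\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist{topsep=2pt,itemsep=1pt,parsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}

\title{Forecast Levels and Projection Regret:\\Sharp Bounds for Decision-Focused Battery Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
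A battery schedule responds only weakly to the level of the price forecast behind it. Mukherjee and Panda (2026) found the level that the SPO+ loss prefers when the shape of the forecast is fixed. They showed that it diverges as the round-trip efficiency $\eta$ tends to one, provided that a certain cost increase stays away from zero. We let the loss choose level and shape together and determine how high the optimal forecast can be. For $H$ blocks and a price range of width $W$, we bound its lowest and highest entries for every battery and every price distribution. The first bound is attained for all $H\ge3$, and the second for all odd $H\ge3$. For $\eta\ge2/3$, the worst-case level exceeds the price cap by an amount of order $W/(1-\eta)+HW$. At every $\eta<1$ at which trading can pay, the unique loss-minimizing forecast can give the best possible schedule before projection onto the price limits and earn nothing afterwards. Divergence is also typical. For an open and dense set of price densities, the level has exact order $1/(1-\eta)$ as $\eta\to1$, and projection removes the whole profit. For the perturbed Fenchel--Young loss, this holds for every positive density and all noise scales but at most one.
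\end{abstract}

\section{Introduction}\label{sec:intro}
A forecast trained for a decision need not resemble the quantity it predicts. This matters when the forecast is cut back to known limits before use, as is natural in electricity markets with a price cap. We ask how far beyond those limits the optimum of a decision-focused loss can lie, and how often it lies there.

Consider a battery with round-trip efficiency $\eta<1$ that trades over $H$ blocks and ends the day at its initial charge. Prices $p$ lie in the box $\cB=[\underline p,\bar p]^H$, of width $W=\bar p-\underline p$. Buying and selling cost $\omega_b$ and $\omega_s$ per unit. \citet[Theorem~3]{mp} fix a forecast rule $\hat p$ and minimize the expected SPO+ loss over the shifted forecasts $\hat p+k\1$. They prove that the set $K^\star$ of best shifts is described by throughput matching,
\begin{equation}\label{eq:mp}
\E\,T^-(2\hat p-p+2k\1)\le\E\,T(z^\star)\le\E\,T^+(2\hat p-p+2k\1).
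\end{equation}
Here $T$ is charged energy, $z^\star$ is the perfect-foresight schedule, and $T^\pm$ are the extreme values of $T$ among best schedules. A shift $k$ acts as an extra buying cost $\delta=2(1-\eta)k$. Hence $K^\star$ diverges as $\eta\to1$ \emph{if} the matching values of $\delta$ stay above a positive constant. Their theorem does not say when this hypothesis holds or how large the shift can be. It also leaves open whether the effect survives when the shape of the forecast is learned as well.

We answer these questions. Put
\begin{equation}\label{eq:U}
\begin{gathered}
\theta=-\frac{\omega_b+\eta\omega_s}{1-\eta},\\
U_1=\frac{\bar p+\theta}{2}+\frac{\eta W}{1-\eta},\qquad
U_2=\frac{\bar p+\theta}{2}+\frac{W}{1-\eta}+\Big\lfloor\frac H2\Big\rfloor\frac{W}{2\eta}.
\end{gathered}
\end{equation}
For every battery and every price distribution, the expected SPO+ loss has a minimizer $u\in\mathbb R^H$ with
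\begin{equation}\label{eq:main}
\min_tu_t\le U_1,\qquad\max_tu_t\le U_2 .
\end{equation}
There are instances whose only minimizer attains the first bound and, when $H$ is odd, the second as well. For example, with three blocks, $\eta=0.8$, no trading costs and prices between 10 and 20, the optimal forecast can be $(50,\,55,\,66.25)$. Used as it is, this forecast maximizes expected profit. Cut to the cap, it leaves the battery idle.

\subsection{Related literature}
The SPO+ loss is due to \citet{eg}, who show that its minimizer is the conditional mean under symmetry and regularity conditions. \citet{lg} turn this into risk bounds. \citet{hk} show that consistency can fail without symmetry. \citet{xu} characterize uniqueness of the minimizer under symmetry and localize it under approximate symmetry. Our bounds make no assumption on the distribution beyond the price limits.

The closest work is \citet{mp}. The model, the energy-balance identity and the link between forecast level and projection all come from that paper. Its Theorem~2 shows that, for $\eta=1$, some loss-minimizing forecasts lose all profit after projection, because the loss ignores the level. \citet{mr} prove the same invariance for scheduling with fixed total consumption. \citet{leea,leeb} study forecast directions that leave decisions unchanged and use them to restore accuracy. \citet{wh} report inflated SPO forecasts in portfolio problems and compare clipping with rescaling. To our knowledge, none of these papers determines the worst-case size of the minimizer or shows that divergence is generic.

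Perturbed Fenchel--Young losses come from \citet{blondel} and \citet{berthet}. Their behavior under rescaling is known \citep{berthet,ss}. Our proofs use three classical tools: the comparison of optimal flows along cycles \citep{gv}, dual values of stored energy \citep{cruise}, and monotonicity of minimizers on a lattice \citep{topkis}.

\subsection{Contributions}
Theorem~\ref{thm:upper} proves \eqref{eq:main}, and Theorem~\ref{thm:sharp} shows that it is sharp. Together they replace the conditional size statement of \citet[Theorem~3(iv)]{mp} by an explicit worst case at each efficiency. They also reveal a second source of inflation, proportional to $H$, which comes from the shape of the forecast. Theorem~\ref{thm:sharp} further extends the total loss of profit after projection from $\eta=1$ to $\eta<1$, with a minimizer that is unique.

We then turn from the worst case to the typical case. Theorem~\ref{thm:generic} gives the direction and exact order of the level as $\eta\to1$ for an open and dense set of densities. Corollary~\ref{cor:fixed} does the same for $K^\star$, so the hypothesis of \citet{mp}, or its mirror image, holds generically. Theorem~\ref{thm:fy} gives the limit for the Fenchel--Young loss.

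Section~\ref{sec:model} sets out the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:impl} discusses their scope. All proofs are in the electronic companion (Section~\ref{app:proofs}).

\section{Battery dispatch, projection and regret}\label{sec:model}
We use the model of \citet{mp}. Blocks have length $\Delta$. The battery has capacity $B>0$, power limits $\bar c,\bar d>0$, and efficiencies $\eta_c,\eta_d\in(0,1]$ with product $\eta$. A schedule $z=(c,d,x)$ is feasible when
\begin{gather*}
x_t=x_{t-1}+\Delta(\eta_cc_t-d_t/\eta_d),\qquad 0\le x_t\le B,\qquad x_0=x_H=\bar x,\\
0\le c_t\le\bar c,\qquad 0\le d_t\le\bar d,\qquad c_td_t=0 .
\end{gather*}
We keep the nonconvex constraint $c_td_t=0$ throughout. Write $q(z)=\Delta(d-c)$ for net sales and $T(z)=\Delta\sum_tc_t$ for charged energy. With costs $\omega_b,\omega_s\ge0$, profit at prices $\pi$ and its maximum are
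\[
J(\pi,z)=\pi^\top q(z)-\Delta\sum_t(\omega_bc_t+\omega_sd_t),\qquad\Pi^\star(\pi)=\max_zJ(\pi,z).
\]
The projection $\Pi_\cB(u)$ replaces each entry of a forecast $u$ by the nearest point of $[\underline p,\bar p]$. If $\hat z$ is a best schedule at $\Pi_\cB(u)$, the regret after projection is $\R^{\mathrm{clip}}(p,u)=\Pi^\star(p)-J(p,\hat z)$.

\begin{assumption}[Trading can pay]\label{ass}
$H\ge3$, $\eta<1$, $\theta<\underline p$ and $\eta(\bar p-\omega_s)>\underline p+\omega_b$.
\end{assumption}

The third condition says that a cycle loses money at flat prices. The fourth says that buying at the floor and selling at the cap is profitable.

\begin{lemma}[Profit is homogeneous about $\theta$]\label{lem:hom}
Every schedule satisfies $\1^\top q(z)=-(1-\eta)T(z)$. If $\eta<1$, then $J(\pi,z)=(\pi-\theta\1)^\top q(z)$ for all $\pi$.
\end{lemma}

The first identity is the energy balance of \citet[Lemma~2]{mp}, and the second is a direct consequence of it.

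\textbf{A three-period example.} Let $\eta=0.8$, $\omega_b=\omega_s=0$ and $\cB=[10,20]^3$. The battery starts empty, can sell at most 0.8 per block, and has no other binding limit. Write $s\to t$ for buying one unit in block $s$ and selling 0.8 in block $t$. Take $u=(50,55,66.25)$ and the following prices.
\begin{center}\small
\begin{tabular}{ccccl}\toprule
Probability & $p$ & Best at $p$ & $2u-p$ & Best at $2u-p$\\\midrule
0.90 & $(10,11,20)$ & $1\to3$ & $(90,99,112.5)$ & $1\to3$ or idling\\
0.06 & $(20,10,10)$ & idling & $(80,100,122.5)$ & $1\to3$, with or without $1\to2$\\
0.03 & $(10,20,11)$ & $1\to2$ & $(90,90,121.5)$ & $1\to3$ or $2\to3$\\
0.01 & $(20,10,20)$ & $2\to3$ & $(80,100,112.5)$ & $1\to3$, with or without $1\to2$\\\bottomrule
\end{tabular}
\end{center}
At $2u-p$, use $1\to3$ by default. Idle with probability $1/10$ in the first row, add $1\to2$ with probability $1/2$ in the second, and switch to $2\to3$ with probability $1/3$ in the third. Every trade then has the same frequency as under perfect foresight. By Proposition~\ref{prop:match} below, $u$ minimizes the expected SPO+ loss and every minimizer preserves these three ties. The ties in the second and third rows read
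\[
0.8\,(2u_2-10)=2u_1-20,\qquad 2u_1-10=2u_2-20 .
\]
They force $u_1=50$ and $u_2=55$, and the first row then fixes $u_3$. The schedule at $u$ is $1\to3$, whose expected profit of $4.604$ is the highest available. The projected forecast $(20,20,20)$ earns zero.

\section{Decision-focused forecasts with learned level and shape}\label{sec:theory}
Section~\ref{sec:loss} recalls the losses. Sections~\ref{sec:upper} and~\ref{sec:sharp} treat the worst case at a fixed efficiency. Sections~\ref{sec:generic} and~\ref{sec:fy} treat a fixed price density as $\eta\to1$.

\subsection{Decision-focused losses}\label{sec:loss}
\begin{definition}[The two losses]
Let $z^\star$ be a measurable choice of best schedule at $p$, let $Z$ be standard normal in $\mathbb R^H$, and let $\sigma>0$. The SPO+ and perturbed Fenchel--Young losses are
\[
\ell(u,p)=\Pi^\star(2u-p)-J(2u-p,z^\star),\qquad L_\sigma(u,p)=\E_Z\Pi^\star(u+\sigma Z)-J(u,z^\star).
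\]
\end{definition}

Following \citet{mp}, we call dispatch at $2u-p$ the \emph{helper} problem. If the forecast may be any function of the information available before bidding, the loss is minimized separately for each value of that information. We therefore let $p$ have an arbitrary law on $\cB$, read as a conditional law. A \emph{minimizer} is a vector $u\in\mathbb R^H$ that minimizes $\E\,\ell(u,p)$, and its \emph{level} is $H^{-1}\1^\top u$.

\begin{proposition}[Matching in every block]\label{prop:match}
Under Assumption~\ref{ass}:
\begin{enumerate}[label=(\roman*)]
\item Minimizers exist. They form a bounded set if the law of $p$ has support $\cB$.
\item Suppose that a random schedule $\tilde z$ is almost surely best at $2u-p$ and that $\E\,q(\tilde z)=\E\,q(z^\star)$. Then $u$ is a minimizer, and $\tilde z$ is almost surely best at $2u'-p$ for every minimizer $u'$.
\end{enumerate}
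\end{proposition}

Part (ii) is the usual optimality certificate for a convex loss. Summing it over the blocks gives the throughput matching in \eqref{eq:mp}.

\subsection{How high the optimal forecast can be}\label{sec:upper}
\begin{theorem}[Distribution-free bounds]\label{thm:upper}
Under Assumption~\ref{ass}, the following hold for every battery and every law of $p$ on $\cB$.
\begin{enumerate}[label=(\roman*)]
\item Some minimizer satisfies both bounds in \eqref{eq:main}.
\item If the set of minimizers is bounded, every minimizer satisfies them.
\item If $\eta\ge2/3$, then for every $\lambda>0$ they hold for the minimizer of $\E[\ell(u,p)+\frac\lambda H\|u-p\|^2]$.
\end{enumerate}
\end{theorem}

The two terms in $U_2$ have different origins. If each block is used by the helper only for buying or only for selling, the whole forecast can be lowered without raising the loss. So some block must play both roles. Price movements of size $W$ must then bridge the round-trip loss, which is possible only up to a level of about $W/(1-\eta)$. Moving away from such a block, the value of stored energy can rise by at most $W$ in every two blocks. This gives the term in $H$.

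\subsection{Sharpness and failure after projection}\label{sec:sharp}
\begin{theorem}[The bounds are attained]\label{thm:sharp}
Fix $H$, efficiencies, costs and price limits that satisfy Assumption~\ref{ass}. Let $n=\lfloor(H-1)/2\rfloor$ and $0<\varepsilon<1$. There are a battery and a finitely supported law on $\cB$, with a unique best schedule at each atom, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Size.} The minimizer $u^\star$ is unique, and $\min_tu^\star_t=U_1$. Also $\max_tu_t^\star=U_2$ for odd $H$, and $\max_tu^\star_t=U_2-W/(2\eta)$ for even $H$.
\item \emph{Before projection.} The best schedule at $u^\star$ is unique and maximizes expected profit. Moreover $\E\,\ell(u^\star,p)\le\varepsilon\,\E\,\Pi^\star(p)$ and $\E\,\Pi^\star(p)>0$.
\item \emph{After projection.} The only best schedule at $\Pi_\cB(u^\star)$ is idling, so $\R^{\mathrm{clip}}(p,u^\star)=\Pi^\star(p)$.
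\item \emph{Level corrections.} For every $k\in\mathbb R$, each best schedule at $\Pi_\cB(u^\star+k\1)$ has expected profit at most $(1-\varepsilon)^{-1}(1-\eta+8/n)\,\E\,\Pi^\star(p)$.
\item \emph{Samples.} For independent draws from this law, almost surely $u^\star$ is the unique minimizer of the empirical SPO+ loss for all large sample sizes.
\end{enumerate}
\end{theorem}

The failure in (iii) occurs at the exact optimum of a loss that identifies the level. By (iv), when $\eta$ is near one and $H$ is large, even the best level correction after training recovers only a small share of the profit.

\begin{corollary}[Worst-case level]\label{cor:level}
Let Assumption~\ref{ass} hold with $\eta\ge2/3$. Let $L^\star$ be the supremum, over batteries and laws on $\cB$, of the infimum of the levels of the minimizers. Then
\[
\frac{W}{6(1-\eta)}+\frac{HW}{32}\ \le\ L^\star-\bar p\ \le\ \frac{W}{1-\eta}+\frac{3HW}{8}.
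\]
\end{corollary}

\subsection{Direction and size for typical prices}\label{sec:generic}
In this subsection and the next, only the efficiencies vary. We fix $H\ge3$ and assume $0<\omega<W$, where $\omega=\omega_b+\omega_s$. Assumption~\ref{ass} then holds for all $\eta<1$ near one. Let $\cD$ be the set of almost everywhere positive probability densities on $\cB$, with the $L^1$ distance.

For the lossless battery ($\eta=1$), the best schedule is unique at almost every $\pi$. Let $T_1(\pi)$ be its charged energy. For $f\in\cD$, let $\xi_f$ minimize the expected SPO+ loss of the lossless battery, and define the \emph{excess throughput at the best shape},
\[
\Gamma(f)=\E_f\big[T_1(2\xi_f-p)-T_1(p)\big].
\]
The proof shows that $\xi_f$ exists and that $\Gamma(f)$ does not depend on its choice.

\begin{theorem}[Divergence is generic]\label{thm:generic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
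\item \emph{Direction and size.} If $\Gamma(f)\ne0$, there are $0<C_1<C_2$ such that, for all $\eta<1$ near one, every minimizer satisfies
\[
\frac{C_1}{1-\eta}\le\operatorname{sign}(\Gamma(f))\,u_t\le\frac{C_2}{1-\eta}\qquad\text{for all }t,
\]
and $\R^{\mathrm{clip}}(p,u)=\Pi^\star(p)$.
\item \emph{Genericity.} The sets $\{\Gamma>0\}$ and $\{\Gamma<0\}$ are nonempty and open in $\cD$, and their union is dense.
\end{enumerate}
\end{theorem}

For a centrally symmetric density, the mean price is a minimizer at every efficiency and projection does not change it. Theorem~\ref{thm:generic} shows that an arbitrarily small change of density destroys this conclusion for batteries that are efficient enough.

The same argument applies to the fixed-shape problem \eqref{eq:mp}. Call a vector $\xi$ \emph{nonresonant} if $2(\xi_s-\xi_t)\notin\{0,\pm\omega,\pm2\omega\}$ for all $s\ne t$. Almost every vector has this property.

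\begin{corollary}[A fixed forecast rule]\label{cor:fixed}
Fix the law of an integrable forecast $\hat p$ that is nonresonant with positive probability. Consider conditional price densities $f(\cdot\mid\hat p)\in\cD$, with the expected $L^1$ distance. For each member of an open and dense set of them, there are $0<C_1<C_2$ and a sign such that
\[
\varnothing\ne\pm(1-\eta)K^\star\subseteq[C_1,C_2]\qquad\text{for all $\eta<1$ near one.}
\]
\end{corollary}

\subsection{The Fenchel--Young loss}\label{sec:fy}
\begin{theorem}[At most one safe noise scale]\label{thm:fy}
For every $f\in\cD$ there is a number $\kappa_f$ with the following property. For each $\sigma>0$, the loss $\E\,L_\sigma(u,p)$ has minimizers for all $\eta<1$ near one, and any choice $u^{\eta}$ of them satisfies
\[
(1-\eta)\,u^\eta\longrightarrow(\sigma\kappa_f-\omega)\1\qquad(\eta\to1).
\]
The level therefore diverges upward if $\sigma\kappa_f>\omega$ and downward if $\sigma\kappa_f<\omega$. In both cases $\R^{\mathrm{clip}}(p,u^\eta)=\Pi^\star(p)$ for all $\eta<1$ near one.
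\end{theorem}

\section{Implications and limitations}\label{sec:impl}
\subsection{Implications for practice}
A forecast far above the cap need not be a sign of incomplete training. With the Indian parameters of \citet{mp}, namely $\eta=0.85$, prices between 0 and 10{,}000 Rs/MWh and $\theta\approx-6{,}780$, we get $U_1\approx58{,}300$ Rs/MWh. For some battery and price law with these parameters, every entry of the optimal forecast is more than five times the cap.

Resetting the level after training does not remove this risk, because the shape alone can span many times the price range. By Lemma~\ref{lem:hom}, the contraction $u\mapsto\theta\1+\alpha(u-\theta\1)$ with small $\alpha>0$ brings any forecast below the cap and keeps its best schedules. It may, however, take some entries below the floor.

\subsection{Limitations}
For even $H$, the upper and lower bounds on the highest entry differ by $W/(2\eta)$. For the daily mean we obtain the order but not the exact constant, and we give no distribution-free bound in the downward direction. Theorem~\ref{thm:sharp} chooses the capacity and power limits, so a particular battery may have a smaller worst case. Theorems~\ref{thm:generic} and~\ref{thm:fy} do not say how close to one $\eta$ must be. Apart from Corollary~\ref{cor:fixed}, the results concern unrestricted forecasts. They do not cover models with shared parameters or training on anchored or projected forecasts.

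\section{Conclusion}
When SPO+ learns both the level and the shape of a price forecast, its optimum can exceed the cap by an amount of order $W/(1-\eta)+HW$, and for $\eta\ge2/3$ no price distribution forces more. At every efficiency at which trading can pay, projecting the unique optimum can turn the best schedule into no trade at all. For nearly lossless batteries, this loss of profit is the typical outcome under both unregularized losses.

\begin{thebibliography}{99}\small
\bibitem[Ahuja et~al.(1993)]{amo} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem[Berthet et~al.(2020)]{berthet} Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P. Vert and F.~Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS} 33, 2020.
\bibitem[Blondel et~al.(2020)]{blondel} M.~Blondel, A.~F.~T. Martins and V.~Niculae. Learning with Fenchel--Young losses. \emph{Journal of Machine Learning Research} 21, 2020.
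\bibitem[Cruise et~al.(2014)]{cruise} J.~Cruise, L.~Flatley, R.~Gibbens and S.~Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653, 2014.
\bibitem[Elmachtoub and Grigas(2022)]{eg} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Science} 68:9--26, 2022.
\bibitem[Granot and Veinott(1985)]{gv} F.~Granot and A.~F. Veinott. Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research} 10:471--497, 1985.
\bibitem[Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan(2022)]{hk} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. Risk guarantees for end-to-end prediction and optimization processes. \emph{Management Science} 68, 2022.
\bibitem[Lee et~al.(2026a)]{leea} J.~Lee, S.~Jin and Y.~Lee. Decision-focused learning via tangent-space projection of prediction error. arXiv:2605.01361, 2026a.
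\bibitem[Lee et~al.(2026b)]{leeb} J.~Lee, S.~Jin and Y.~Lee. Recovering predictions without regretting decisions: a cone-constrained prediction recovery for decision-focused learning. arXiv:2612.10859, 2026b.
\bibitem[Liu and Grigas(2021)]{lg} H.~Liu and P.~Grigas. Risk bounds and calibration for a smart predict-then-optimize method. \emph{NeurIPS} 34, 2021.
\bibitem[Moraveji and Rousseau(2026)]{mr} A.~Moraveji and L.-M. Rousseau. Decision-focused corrections to statistical forecasts. arXiv:2612.14081, 2026.
\bibitem[Mukherjee and Panda(2026)]{mp} D.~Mukherjee and A.~A. Panda. Forecast projection and decision regret: theory and evidence from battery arbitrage. arXiv:2611.14030, 2026.
\bibitem[Rockafellar(1970)]{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Spitzer and Sanson(2026)]{ss} V.~Spitzer and F.~Sanson. Managing solution stability in decision-focused learning with cost regularization. arXiv:2601.21883, 2026.
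\bibitem[Topkis(1978)]{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research} 26:305--321, 1978.
\bibitem[Wang and Hasuike(2026)]{wh} Y.~Wang and T.~Hasuike. Decision-induced ranking explains prediction inflation and excessive turnover in SPO-based portfolio optimization. arXiv:2605.01176, 2026.
\bibitem[Xu et~al.(2026)]{xu} J.~Xu, C.~Mou, K.~Liu, D.~Xu and Y.~Zhang. Geometric identification in predict-then-optimize learning. arXiv:2609.33472, 2026.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic companion}\end{center}

\section{Proofs}\label{app:proofs}
\textbf{Proof of Lemma~\ref{lem:hom}.} Since $x_H=x_0$, total sales are $\eta T(z)$. Hence $\1^\top q(z)=-(1-\eta)T(z)$, and the trading cost is $(\omega_b+\eta\omega_s)T(z)=\theta\,\1^\top q(z)$. \hfill$\square$

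\medskip
\textbf{Coordinates.} Describe a schedule by $e_t=\Delta(d_t/\eta-c_t)$ and $X_t=x_t/\eta_c$. Put $a=\Delta\bar c$, $b=\Delta\bar d/\eta$, $K=B/\eta_c$ and $\bar X=\bar x/\eta_c$. Because $c_td_t=0$, schedules correspond one to one to the points $e$ of the polytope $\cE$ given by
\[
e_t=X_{t-1}-X_t,\qquad-a\le e_t\le b,\qquad0\le X_t\le K,\qquad X_0=X_H=\bar X .
\]
Net sales are $q_t(e)=\psi(e_t)$, where $\psi(x)=\min\{x,\eta x\}$ is concave and increasing. Also $T(e)=\sum_t(-e_t)^+$. Both are linear on each orthant. So profit is always maximized on the finite set $\cV$ of vertices of the intersections of $\cE$ with the orthants. We write $\1_t$ for a unit vector and $e(S)=\sum_{t\in S}e_t$.

Under Assumption~\ref{ass}, set
\[
y=p-\theta\1,\qquad w=2(u-\theta\1),\qquad m=\underline p-\theta,\qquad M=\bar p-\theta,\qquad\rho=\frac{2\eta W}{1-\eta}.
\]
Then $y\in[m,M]^H$, and
\begin{equation}\label{eq:const}
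0<m<\eta M,\qquad W>(1-\eta)M,\qquad\rho=\eta(\rho+2W).
\end{equation}
Let $h(y)=\max_{e\in\cE}y^\top q(e)$ and $\bar q=\E\,q(z^\star)$. In these coordinates, ``best at $y$'' means attaining $h(y)$. By Lemma~\ref{lem:hom}, the expected SPO+ loss equals, up to a constant,
\[
G(w)=\E\,h(w-y)-w^\top\bar q .
\]
The bounds \eqref{eq:main} become
\begin{equation}\label{eq:goal}
\min_tw_t\le M+\rho,\qquad\eta\big(\max_tw_t-M\big)\le\rho+\lfloor H/2\rfloor W .
\end{equation}

\textbf{Exchanges.} Call $\1_t-\1_s$ a \emph{feasible exchange} at $e$ if a small positive step in this direction stays in $\cE$. Consider the network with a grid node and one node per block, with flow $e_t$ from block $t$ to the grid and flow $X_t$ from block $t$ to block $t+1$. The difference of two schedules is a circulation. Every circulation is a sum of flows on simple cycles that agree with it in sign on each arc \citep[Section~3.5]{amo}. Each simple cycle here uses exactly two grid arcs. Thus for $e,e'\in\cE$,
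\begin{equation}\label{eq:decomp}
e'-e=\sum_j\lambda_j(\1_{t_j}-\1_{s_j}),\qquad\lambda_j>0,\quad e'_{t_j}>e_{t_j},\quad e'_{s_j}<e_{s_j}.
\end{equation}
Moreover, $e$ plus any partial sum lies in $\cE$. In particular, each exchange is feasible at $e$ and its reverse is feasible at $e'$.

If $e$ maximizes a sum $\sum_t\phi_t(e_t)$ of continuous piecewise linear functions over $\cE$, their one-sided derivatives satisfy
\begin{equation}\label{eq:local}
\phi'_{t,+}(e_t)\le\phi'_{s,-}(e_s)\qquad\text{for every feasible exchange $\1_t-\1_s$ at $e$.}
\end{equation}
If all $\phi_t$ are concave, \eqref{eq:local} is also sufficient. Indeed, by \eqref{eq:decomp} the gain from moving to $e'$ is at most $\sum_j\lambda_j[\phi'_{t_j,+}(e_{t_j})-\phi'_{s_j,-}(e_{s_j})]\le0$.

\begin{lemma}[Single trades]\label{lem:single}
Let Assumption~\ref{ass} hold, or let $\eta=1$ and $0<\omega<W$. Idling is the only best schedule near every flat price vector in $\cB$. If $\bar x<B$, then for each $s<t$ a positive multiple of $\1_t-\1_s$ is the only best schedule on some nonempty open subset of $\cB$. If $\bar x=B$, the same holds for each $s>t$.
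\end{lemma}

\textbf{Proof.} Let $\beta(x)=(x+\omega_b)/\eta+\omega_s$ be the break-even selling price. The hypotheses give $\beta(x)>x$ on $[\underline p,\bar p]$ and $\beta(\underline p)<\bar p$. Decomposing $e-0$ by \eqref{eq:decomp} gives
\[
J(p,e)=\eta\sum_j\lambda_j\big(p_{t_j}-\beta(p_{s_j})\big).
\]
Near a flat price vector every term is negative. Next choose $p_s<p_0<\beta(p_s)<p_t<\beta(p_0)$ with $p_s,p_t\in(\underline p,\bar p)$, and give all other blocks the price $p_0$. Near this vector, $\1_t-\1_s$ earns a positive amount and every other exchange loses money. Partial sums are feasible, so the unique best schedule is the largest feasible multiple of $\1_t-\1_s$. This multiple is positive in the stated cases. \hfill$\square$

\medskip
\textbf{Proof of Proposition~\ref{prop:match}.} (i) Let $Q$ be the polytope $\operatorname{conv}q(\cV)$. Let $Q_0$ be its face that has $\bar q$ in its relative interior, with support function $h_0$. Put $G_0(w)=\E\,h_0(w-y)-w^\top\bar q$, so that $G_0\le G$. The function $G_0$ is constant in directions orthogonal to $Q_0-\bar q$. It differs by a bounded amount from $h_0(w)-w^\top\bar q$, which is positive for all nonzero $w$ in the span of $Q_0-\bar q$. Hence $G_0$ has a minimizer $w_0$.

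Let $v$ expose $Q_0$, with $v=0$ if $Q_0=Q$. For large $\gamma$ and all $y\in[m,M]^H$, the maximum defining $h(w_0+\gamma v-y)$ is attained on $Q_0$. So $G(w_0+\gamma v)=G_0(w_0)$, and $G$ attains its minimum.

Now let the law have support $\cB$, and suppose $h(v)=v^\top\bar q$. Then $v^\top q(z^\star)$ is almost surely constant. By Lemma~\ref{lem:single} the constant is zero, and $v_s=\eta v_t$ for all $s<t$ or for all $s>t$. Since $H\ge3$ and $\eta<1$, this forces $v=0$. Thus $G$ is coercive.

(ii) For every $w'$,
\[
G(w')\ge\E\big[(w'-y)^\top q(\tilde z)\big]-w'^\top\bar q=-\E\big[y^\top q(\tilde z)\big].
\]
Equality holds exactly when $\tilde z$ is almost surely best at $w'-y$, and this is so for $w'=w$. \hfill$\square$

\medskip
The proof of Theorem~\ref{thm:upper} uses two lemmas. Fix $w$, and let $\cA$ be the set of all schedules that are best at $w-y$ for some $y\in[m,M]^H$. Call block $t$ \emph{two-way} if $\cA$ contains a schedule with $e_t>0$ and one with $e_t<0$. Call a nonempty set $S$ of blocks \emph{lowerable} if it has no two-way block and every $e\in\cA$ maximizes $e(S)$ over $\cE$.

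\begin{lemma}[Lowering a forecast]\label{lem:lower}
If $S$ is lowerable, there is a vector $v\ge0$ with support $S$ such that, for all small $\gamma>0$,
\[
G(w-\gamma v)=G(w)-\gamma\big(h(v)-v^\top\bar q\big)\le G(w).
\]
\end{lemma}

\textbf{Proof.} For $t\in S$, put $v_t=1/\eta$ if some schedule in $\cA$ discharges at $t$, and $v_t=1$ otherwise. Then $v_t\psi(e_t)\le e_t$ for all $e\in\cE$, with equality on $\cA$ because $t$ is not two-way. So $v^\top q(e)\le e(S)$ on $\cE$, and every $e\in\cA$ has $v^\top q(e)=h(v)$.

By compactness, the finitely many points of $\cV\setminus\cA$ are suboptimal at $w-y$ by a margin that is uniform in $y$. For small $\gamma$, both $h(w-y)$ and $h(w-\gamma v-y)$ are therefore maxima over $\cV\cap\cA$, and they differ by $\gamma h(v)$. Finally, $h(v)\ge v^\top\bar q$. \hfill$\square$

\begin{lemma}[Values of stored energy]\label{lem:dual}
Let $r=(w-M\1)^+$. There is $\mu^\circ\in\mathbb R^H$ with the following property. If $e$ is best at $w-y$, where $y\in[m,M]^H$, then $\pi=(w-y)^+$ satisfies $r\le\pi\le r+W\1$. Moreover, there is a vector $\mu$ with $\mu^\circ\le\mu\le\mu^\circ+W\1$ such that
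\begin{equation}\label{eq:cs}
\begin{aligned}
e_t>-a&\Rightarrow\mu_t\le\pi_t,&\quad e_t>0&\Rightarrow\mu_t\le\eta\pi_t,&\quad X_l<K&\Rightarrow\mu_{l+1}\le\mu_l,\\
e_t<b&\Rightarrow\mu_t\ge\eta\pi_t,& e_t<0&\Rightarrow\mu_t\ge\pi_t,& X_l>0&\Rightarrow\mu_{l+1}\ge\mu_l
\end{aligned}
\end{equation}
for all $t$ and all $1\le l<H$.
\end{lemma}

\textbf{Proof.} The bounds on $\pi$ are immediate. The slopes of $\psi$ are positive, so taking positive parts of the prices preserves \eqref{eq:local}. At $\pi\ge0$ profit is concave, so $e$ is also best at $\pi$.

The problem at $\pi$ is equivalent to a linear program. Attaching multipliers $\mu_t$ to $e_t=X_{t-1}-X_t$ gives the dual objective $\Psi_{\eta\pi,\pi}$, where for vectors $\alpha,\beta$ we set
\[
\Psi_{\alpha,\beta}(\mu)=\sum_t\big[b(\alpha_t-\mu_t)^++a(\mu_t-\beta_t)^+\big]+\bar X(\mu_1-\mu_H)+K\sum_{l<H}(\mu_{l+1}-\mu_l)^+ .
\]
The dual minimum is attained, and \eqref{eq:cs} is complementary slackness for any dual minimizer.

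The last two terms of $\Psi$ are submodular in $\mu$. The slope in $\mu_t$ of each bracket is nonincreasing in $(\alpha_t,\beta_t)$. Hence $(\alpha,\beta)\le(\alpha',\beta')$ implies
\[
\Psi_{\alpha,\beta}(\mu\wedge\mu')+\Psi_{\alpha',\beta'}(\mu\vee\mu')\le\Psi_{\alpha,\beta}(\mu)+\Psi_{\alpha',\beta'}(\mu').
\]
So if $\mu$ and $\mu'$ minimize the two functions, then so do $\mu\wedge\mu'$ and $\mu\vee\mu'$, respectively. We apply this twice, along
\[
(\eta r,r)\le(\eta\pi,\pi)\le(\eta r+W\1,r+W\1).
\]
Let $\mu^\circ$ minimize the first function. Then $\mu^\circ+W\1$ minimizes the third. If $\tilde\mu$ minimizes the second, so does $\mu=(\tilde\mu\vee\mu^\circ)\wedge(\mu^\circ+W\1)$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:upper}.} Call $w$ \emph{reduced} if $\{t:w_t>m+\rho\}$ contains no lowerable set. Steps 1 to 4 show that every reduced $w$ satisfies \eqref{eq:goal}. Step 5 applies this to minimizers.

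\emph{Step 1: the lowest entry.} Suppose that $r_t>\rho$ for all $t$. Every schedule has $\sum_te_t=0$, and the set of all blocks is not lowerable. So some block $t$ is two-way. Take $e'$ and $e''$ with $e'_t>0>e''_t$ that are best at helper prices $\pi',\pi''\in[r,r+W\1]$. By \eqref{eq:decomp}, there is a block $s$ with $e''_s>e'_s$ such that $\1_s-\1_t$ is feasible at $e'$ and its reverse is feasible at $e''$. Let $\alpha=\psi'_+(e'_s)\in\{\eta,1\}$. Concavity gives $\psi'_-(e''_s)\le\alpha$, so \eqref{eq:local} yields $\alpha\pi'_s\le\eta\pi'_t$ and $\pi''_t\le\alpha\pi''_s$. Therefore
\[
\alpha r_s\le\eta(r_t+W),\qquad r_t\le\alpha(r_s+W).
\]
If $\alpha=1$, then $r_s\le\eta(r_s+2W)$. If $\alpha=\eta$, then $r_t\le\eta(r_t+2W)$. In both cases $\min\{r_s,r_t\}\le\rho$, a contradiction. This proves the first bound in \eqref{eq:goal}.

\emph{Step 2: low blocks.} Attach to each $e\in\cA$ a pair $(\pi,\mu)$ from Lemma~\ref{lem:dual}. Call $t$ \emph{low} if it is two-way, or if $w_t\le m+\rho$ and $e_t>-a$ for some $e\in\cA$. Put $\underline e_t=0$ if $t$ is two-way and $\underline e_t=-a$ otherwise. We claim that, for a low block $t$,
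\begin{equation}\label{eq:low}
\text{some $e\in\cA$ has $e_t>\underline e_t$, and every such $e$ has $\mu^\circ_t\le\mu_t\le\rho$.}
\end{equation}
If $t$ is not two-way, then $\mu_t\le\pi_t\le(w_t-m)^+\le\rho$. If $t$ is two-way, a schedule that charges at $t$ gives $r_t\le\mu^\circ_t+W$, and any schedule that discharges gives $\mu^\circ_t\le\mu_t\le\eta(r_t+W)$. Hence $(1-\eta)r_t\le(1+\eta)W$, that is, $r_t\le\rho+W$. So $\mu_t\le\eta(\rho+2W)=\rho$, which proves the claim.

\emph{Step 3: a high block is linked to a low block.} Fix $t$ with $\eta r_t>\rho+W$. All other blocks already satisfy the second bound. The set $\{t\}$ is not lowerable, so some $e\in\cA$ has $e_t<b$. By \eqref{eq:cs},
\begin{equation}\label{eq:top}
\eta r_t\le\mu^\circ_t+W .
\end{equation}
In particular $\mu^\circ_t>\rho$, and $t$ is not low.

Let $I=\{i_0,\dots,j_0\}$ be the smallest interval containing $t$ with these two properties:
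\begin{itemize}
\item $i_0=1$, or $X_{i_0-1}=K$ for all schedules in $\cA$;
\item $j_0=H$, or $X_{j_0}=0$ for all schedules in $\cA$.
\end{itemize}
Every $e\in\cA$ maximizes $e(I)=X_{i_0-1}-X_{j_0}$. Remove from $I$ the blocks $s$ with $e_s=-a$ for all $e\in\cA$, and call the rest $S$. Every $e\in\cA$ also maximizes $e(S)$. The set $S$ is nonempty, because idling shows that the maximum of $e(I)$ is nonnegative. If $S$ had no low block, it would be a lowerable subset of $\{s:w_s>m+\rho\}$. So $I$ contains a low block.

Reversing time and replacing $X_l$ by $K-X_{H-l}$ gives a battery of the same form, with the entries of $e$ in reverse order. We may therefore assume that a low block of $I$ precedes $t$. Let $t_0$ be the last low block before $t$. No block strictly between $t_0$ and $t$ is two-way. By the minimality of $I$,
\begin{equation}\label{eq:open}
\text{for each $l$ with $t_0\le l<t$, some schedule in $\cA$ has $X_l<K$.}
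\end{equation}

\emph{Step 4: the highest entry.} Put $i=\max\{t_0,2\}$ and $j=\min\{t,H-1\}$. Then $t_0\le i\le j\le t$ and $j-i\le H-3$. We prove three inequalities.

First, $\mu^\circ_i\le\rho$. If $t_0\ge2$, this is \eqref{eq:low}. If $t_0=1$, one schedule in $\cA$ has $e_1>\underline e_1$ and one has $X_1<K$. Since $X_1=\bar X-e_1$, the one with the larger $e_1$ has both properties. For it, $\mu_2^\circ\le\mu_2\le\mu_1\le\rho$.

Second, $\eta r_t\le\mu^\circ_j+W$. If $t<H$, this is \eqref{eq:top}. If $t=H$, one schedule in $\cA$ has $e_H<b$ and one has $X_{H-1}<K$. Since $X_{H-1}=\bar X+e_H$, the one with the smaller $e_H$ has both properties. For it, $\eta r_H\le\mu_H\le\mu_{H-1}\le\mu^\circ_{H-1}+W$.

Third, $\mu^\circ_j\le\mu^\circ_i+\lceil(j-i)/2\rceil W$. By \eqref{eq:open} and \eqref{eq:cs}, $\mu^\circ_{l+1}\le\mu^\circ_l+W$ for $i\le l<j$. It remains to get the same bound for two steps. Let $i\le l\le j-2$. Block $l+1$ is not two-way. If it never charges in $\cA$, take a schedule with $X_l<K$. If it never discharges, take one with $X_{l+1}<K$. In either case both $X_l$ and $X_{l+1}$ are below $K$, so $\mu^\circ_{l+2}\le\mu_{l+2}\le\mu_l\le\mu^\circ_l+W$.

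Together these inequalities give
\[
\eta r_t\le\rho+\big(\lceil(H-3)/2\rceil+1\big)W=\rho+\lfloor H/2\rfloor W .
\]

\emph{Step 5: reduced minimizers.} (i) Take any minimizer $w^0$. The minimizers $w$ with $\min\{w^0_t,m+\rho\}\le w_t\le w^0_t$ for all $t$ form a nonempty compact set. By Lemma~\ref{lem:lower}, a member with the smallest sum of entries is reduced.

(ii) Suppose that a minimizer $w$ has a lowerable set. Lemma~\ref{lem:lower} then gives $v\ne0$ with $h(v)=v^\top\bar q$. Since $h$ is sublinear, $G(w+\gamma v)\le G(w)$ for all $\gamma>0$. So the set of minimizers is unbounded.

(iii) By \eqref{eq:const} and $\eta\ge2/3$, we have $\rho-W=(3\eta-1)W/(1-\eta)>M$, so $m+\rho>2M$. Thus $w_t>m+\rho$ implies $u_t>\bar p$. Lowering such entries slightly reduces the squared error. By Lemma~\ref{lem:lower}, the minimizer of the penalized loss is reduced. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:sharp}.} \emph{The battery.} Take $\bar X=0$, $b=1$ and $a=K=H$. By \eqref{eq:decomp}, a schedule is a sum of transfers from blocks $s$ to later blocks $t$, and at most one unit goes to each $t$. At a price vector $y>0$, a unit transfer earns $\eta y_t-y_s$. The best schedules are therefore given by the following rule. Block $t$ sells one unit if $\eta y_t>\min_{s<t}y_s$, nothing if the reverse inequality holds, and any amount up to one unit at equality. Its supply comes from the cheapest earlier blocks. These choices are feasible. No block both sells and supplies, because a selling block has a strictly cheaper predecessor.

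\emph{The forecast.} Call block $2j-1$ \emph{buyer $j$}, for $1\le j\le n$. Call block $H-1$ the \emph{switch}, and call all other blocks \emph{sellers}. Group $j$ consists of buyer $j$ and the blocks that follow it before the next buyer or the end of the day. Each group has one seller, except that group $n$ has two when $H$ is even. Let $w^\star=M\1+r$, where
\[
r_{2j-1}=\rho+(n-j)W,\qquad r_{H-1}=\rho+W,\qquad\eta r_s=\rho+(n-j+1)W
\]
for each seller $s$ of group $j$. The smallest and largest entries of $r$ are $\rho$ and $(\rho+nW)/\eta$. So $u^\star=\theta\1+w^\star/2$ has the extreme entries stated in (i).

Let $z_0$ be the schedule in which each seller sells one unit supplied by its own buyer and the switch is idle. Write $q_0=q(z_0)$. Then $z_0$ is best at $w^\star-y$ for every $y\in[m,M]^H$. Indeed, these prices lie in $[r,r+W\1]$. So buyer $j$ is a cheapest block of groups $1,\dots,j$, and its sellers at least break even. The switch cannot gain by selling, because $\eta(\rho+2W)=\rho$.

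Consider the following $H$ vectors, where $s$ ranges over the sellers and $j(s)$ is the group of $s$:
\begin{align*}
\zeta_s&=\1_{2j(s)-1}-\eta\1_s&&\text{(seller $s$ stays idle)},\\
\zeta^j&=\1_{2j-1}-\1_{2j-3},\quad2\le j\le n&&\text{(buyer $j-1$ supplies a unit in place of buyer $j$)},\\
\zeta_+&=\eta\1_{H-1}-\1_{2n-1}&&\text{(the switch sells a unit from buyer $n$)},\\
\zeta_-&=\1_{2n-1}-\1_{H-1}&&\text{(the switch supplies block $H$)}.
\end{align*}
For each of them, $q_0+\zeta$ is the vector of net sales of a feasible schedule. They form a basis of $\mathbb R^H$. To see this, note that $\zeta_++\zeta_-=-(1-\eta)\1_{H-1}$. Their span thus contains the unit vector of the switch, then those of the buyers, and then those of the sellers.

\emph{The law.} Choose $m<m_n<\dots<m_1<m^\circ<\min\{m/\eta,\eta M\}$. The base vector $\bar y$ has $m_j$ at buyer $j$, $m^\circ$ at the switch and $M$ at the sellers. Its only best schedule is $z_0$. The other atoms are listed below, in order. At each of them, the rule above gives a unique best schedule. Its net sales are $q_0$ plus the sum of the vectors in the middle column. The vectors in the last column are \emph{tied}: substitution shows that $(w^\star-y)^\top\zeta=0$.
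\begin{center}\small
\begin{tabular}{p{7.0cm}p{4.1cm}p{2.8cm}}\toprule
Atom $y$ & Best schedule at $y$ & Tied at $w^\star-y$\\\midrule
For $j=n,n-1,\dots,1$: $\bar y$, with buyer $j$ and all later groups set to $m$ & $\zeta_s$ with $j(s)>j$ & $\zeta_s$ with $j(s)=j$\\[2pt]
$M$ through buyer $n$, and $m$ afterwards & all $\zeta_s$ & $\zeta_+$\\[2pt]
$m$ at buyer $n$, $m^\circ$ at its sellers, $M$ elsewhere & all $\zeta_s$, and $\zeta_+$ & $\zeta_-$\\[2pt]
For $j=2,\dots,n$: $M$ before buyer $j$, and $m$ from buyer $j$ on & all $\zeta_s$ & $\zeta^j$\\[2pt]
If $n\ge2$: $y_1=m$, $y_H=M$, $m^\circ$ elsewhere & $\zeta_s$ with $s\ne H$, and all $\zeta^j$ & none used\\[2pt]
$m$ at the switch, $M$ elsewhere & $\zeta_s$ with $s\ne H$, and $\zeta_-$ & none used\\\bottomrule
\end{tabular}
\end{center}
Give the $i$-th atom of this list probability $\gamma3^{-i}$, where $0<\gamma<1$. Give $\bar y$ the remaining probability.

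(i) Let $P_\zeta$ be the total probability of the atoms that have $\zeta$ in the middle column. Then $\bar q=q_0+\sum_\zeta P_\zeta\zeta$. Each $\zeta$ is listed as tied at exactly one atom $y^\zeta$, and at most two vectors are listed at any atom. Each $\zeta$ occurs in the middle column, but only for atoms after $y^\zeta$. Hence
\begin{equation}\label{eq:weights}
0<P_\zeta<\tfrac12\Pr(y=y^\zeta).
\end{equation}
Define a random schedule $\tilde z$ as follows. Given $y=y^\zeta$, it has net sales $q_0+\zeta$ with probability $P_\zeta/\Pr(y=y^\zeta)$. In all other cases it equals $z_0$. Then $\tilde z$ is best at $w^\star-y$ and $\E\,q(\tilde z)=\bar q$. By Proposition~\ref{prop:match}(ii), $w^\star$ is a minimizer. By the same result and \eqref{eq:weights}, any minimizer $w$ makes both $q_0$ and $q_0+\zeta$ best at $w-y^\zeta$. So $(w-w^\star)^\top\zeta=0$ for every vector of the basis, and $w=w^\star$.

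(ii) The schedule $z_0$ is best at $w^\star-\bar y$ and uniquely best at $\bar y$. It is therefore uniquely best at $w^\star/2$, that is, at the forecast $u^\star$. The loss is zero at $\bar y$. As $\gamma\to0$, we have $\E\,y\to\bar y$, $\E\,\ell(u^\star,p)\to0$ and $\E\,\Pi^\star(p)\to h(\bar y)\ge n(\eta M-m_1)>0$. So (ii) holds for small $\gamma$. Taking $m_1$ close to $m$, we also get
\begin{equation}\label{eq:oracle}
\E\,\Pi^\star(p)\ge(1-\varepsilon)\,n\,(\eta M-m).
\end{equation}

(iii) By \eqref{eq:const}, $\rho>2\eta M$, so $u^\star_t-\theta>\eta M$ for all $t$. All entries of $\Pi_\cB(u^\star)-\theta\1$ then lie in $(\eta M,M]$, and every transfer loses money.

(iv) Shifting and projecting preserve the weak order of the entries. So no buyer sells, and a seller can sell only if its projected price exceeds that of its buyer. This requires the seller to lie above the floor, and its buyer below the cap, in $u^\star+k\1$. Index the groups by $i=n-j$, and suppose that sellers sell in groups $i\le i'$. In $u^\star$, the buyer of group $i'$ then exceeds the sellers of group $i$ by less than $W$. In terms of $r$,
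\[
\rho+i'W<\frac{\rho+(i+1)W}{\eta}+2W .
\]
Since $(1-\eta)\rho=2\eta W$, this gives $\eta i'<i+1+4\eta$, and so $i'-i<(1-\eta)n+5$. Sellers therefore sell in at most $(1-\eta)n+6$ groups. Counting the switch and a possible second seller in group $n$, at most $(1-\eta)n+8$ blocks sell. Each earns at most $\eta M-m$ at actual prices. Now use \eqref{eq:oracle}.

(v) The proof of (i) uses the probabilities only through the strict inequalities \eqref{eq:weights}. By the strong law of large numbers, the empirical frequencies eventually satisfy them. \hfill$\square$

\medskip
\textbf{Proof of Corollary~\ref{cor:level}.} Theorem~\ref{thm:upper} gives $L^\star-\bar p\le U_2-\bar p\le W/(1-\eta)+HW/(4\eta)$. In the construction above, $\sum_t(r_t-\rho)\ge n^2W$. So the level of $u^\star$ is at least $U_1+n^2W/(2H)$, and $n\ge H/4$. By \eqref{eq:const}, $U_1-\bar p=(\rho-M)/2>(\eta-\frac12)W/(1-\eta)$. Both claims follow from $\eta\ge2/3$. \hfill$\square$

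\medskip
\textbf{Stability of minimizers.} Finite convex functions on a Euclidean space that converge pointwise to a finite function converge uniformly on compact sets \citep[Theorem~10.8]{rock}. Suppose that the limit is coercive, and compare the values at the origin with those on a large sphere. It follows that the functions eventually have minimizers, that these stay bounded, and that all their limit points minimize the limit. We call this fact \emph{stability}.

\medskip
\textbf{Proof of Theorem~\ref{thm:generic}.} We mark the dependence on the efficiencies by a subscript $\eta$. The constraints give $\cE_1\subseteq\cE_\eta\subseteq\eta^{-1}\cE_1$. For the lossless battery, profit is $\pi^\top e-\omega T(e)$. This is a linear function on the polytope
\[
Y=\operatorname{conv}\{(e,T(e)):e\in\cE_1\}\subset\1^\perp\times\mathbb R .
\]
Distinct vertices of $Y$ have distinct components $e$. So for any fixed coefficient of $T$, the maximizer is unique for almost every $\pi$. Write $e(\pi)$ for the best schedule at cost $\omega$. We will use the following property:
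\begin{equation}\label{eq:span}
\text{if $(v,\alpha)\in\1^\perp\times\mathbb R$ is nonzero, then $v^\top e(p)-\alpha T_1(p)$ is not a.e.\ constant on $\cB$.}
\end{equation}
Otherwise Lemma~\ref{lem:single} would give $v_t-v_s=\alpha$ for all $s<t$ or for all $s>t$. As $H\ge3$, this forces $\alpha=0$ and $v=0$.

\emph{Step 1: the limit problem.} For $\xi\in\1^\perp$ and $\delta\in\mathbb R$, let
\[
\Phi_\eta(\xi,\delta)=\E\Big[\max_{e\in\cE_\eta}\big\{J_\eta(2\xi-p,e)-\delta T(e)\big\}-J_\eta(2\xi-p,z^\star_\eta)+\delta T(z^\star_\eta)\Big].
\]
For $\eta<1$, Lemma~\ref{lem:hom} shows that this is the expected SPO+ loss of
\begin{equation}\label{eq:param}
u=\xi+\frac{\delta}{2(1-\eta)}\1,
\end{equation}
and every forecast has this form. Also, $\Phi_1(\cdot,0)$ is the expected loss of the lossless battery, which does not depend on the level. As $\eta\to1$, $z^\star_\eta$ converges to $e(p)$ wherever the latter is unique. By dominated convergence, $\Phi_\eta\to\Phi_1$ pointwise. The function $\Phi_1$ differs by a bounded amount from
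\[
\max_{(e,T)\in Y}\big\{2\xi^\top(e-\E\,e(p))-\delta\,(T-\E\,T_1(p))\big\}.
\]
By \eqref{eq:span}, this is positive for $(\xi,\delta)\ne0$. So $\Phi_1$ is coercive, and $\xi_f$ exists. Put
\[
g_\xi(p)=e(2\xi-p)-e(p),\qquad\tau_\xi(p)=T_1(2\xi-p)-T_1(p).
\]
Maximizers are almost surely unique, so $\Phi_1$ is differentiable and $\nabla\Phi_1(\xi,0)=(2\,\E\,g_\xi,\,-\E\,\tau_\xi)$.

\emph{Step 2: direction and size.} The gradient at $(\xi_f,0)$ is $(0,-\Gamma(f))$, so
\[
\Phi_1(\xi,\delta)\ge\Phi_1(\xi_f,0)-\Gamma(f)\,\delta .
\]
This plane touches $\Phi_1$ at $(\xi_f,0)$ for every choice of $\xi_f$, so $\Gamma(f)$ is well defined. If $\Gamma(f)=0$, then $(\xi_f,0)$ minimizes $\Phi_1$. If $\Gamma(f)\ne0$, it does not, and every minimizer of $\Phi_1$ has $\Gamma(f)\delta>0$. These minimizers form a compact set. Stability and \eqref{eq:param} now give the bounds in (i). For $\eta$ near one the projected forecast is $\bar p\1$ or $\underline p\1$, where the battery idles by Lemma~\ref{lem:single}. This proves (i).

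We have also shown that $\Gamma(f)>0$ exactly when all minimizers of $\Phi_1$ have $\delta>0$, and likewise for the negative sign. Convergence of densities in $L^1$ implies pointwise convergence of $\Phi_1$. By stability, both sets in (ii) are open.

\emph{Step 3: nondegeneracy.} By \eqref{eq:local} and its converse, $e(\cdot)$ is constant on each open cell cut out by the hyperplanes $\pi_s-\pi_t\in\{0,\pm\omega\}$. A function that is constant on cells, but not almost everywhere constant on $\cB$, must jump across a wall between two adjacent cells in the interior of $\cB$. We draw two conclusions.

(a) \emph{For every $\xi$ and every nonzero $v\in\1^\perp$, the function $v^\top g_\xi$ is not almost everywhere zero.} By \eqref{eq:span}, there is a wall whose adjacent schedules satisfy $v^\top e^1<v^\top e^2$. Both are best on the wall, so its normal is $e^2-e^1$, and $v$ points from the cell of $e^1$ to that of $e^2$. For small $\gamma>0$ and an open set of $p$, we thus have $v^\top e(p+\gamma v)>v^\top e(p-\gamma v)$. The map $e(\cdot)$ is the gradient of a convex function, so $v^\top e(2\xi-p-\gamma v)\le v^\top e(2\xi-p+\gamma v)$. Hence $v^\top g_\xi(p+\gamma v)<v^\top g_\xi(p-\gamma v)$ for almost every $p$ in that set.

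(b) \emph{For nonresonant $\xi$ and every $v\in\1^\perp$, the function $\tau_\xi-v^\top g_\xi$ is not almost everywhere constant.} It equals $\varphi(2\xi-p)-\varphi(p)$, where $\varphi=T_1-v^\top e$. By \eqref{eq:span}, $\varphi$ jumps across some wall. The function $\varphi(2\xi-\cdot)$ can jump only where $p_s-p_t\in2(\xi_s-\xi_t)+\{0,\pm\omega\}$. By nonresonance, none of these hyperplanes contains that wall. So the difference jumps there too.

\emph{Step 4: density.} Let $\Gamma(f)=0$. The operator $\Sigma_\xi=\E_f[g_\xi g_\xi^\top]$ on $\1^\perp$ is invertible by (a). Both $\Sigma_\xi$ and $\E_fg_\xi$ are continuous in $\xi$, and $\E_fg_{\xi_f}=0$. For nonresonant $\xi$ near $\xi_f$, define a density
\[
f'\ \propto\ f\cdot\big(1-g_\xi^\top\Sigma_\xi^{-1}\E_fg_\xi\big).
\]
Since $g_\xi$ is uniformly bounded, $f'$ lies in $\cD$ and tends to $f$ as $\xi\to\xi_f$. By construction $\E_{f'}g_\xi=0$. So $\xi$ is a best shape for $f'$, and $\Gamma(f')=\E_{f'}\tau_\xi$. If this is nonzero, we are done.

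Otherwise, let $\chi=\tau_\xi-v^\top g_\xi$ be the least-squares residual of $\tau_\xi$ on $g_\xi$ under $f'$. It is bounded, has mean zero, and is nonzero by (b). For small $\gamma\ne0$, the function $f''=f'(1+\gamma\chi)$ is a density close to $f'$, and
\begin{equation}\label{eq:tilt}
\E_{f''}g_\xi=0,\qquad\E_{f''}\tau_\xi=\gamma\,\E_{f'}\chi^2 .
\end{equation}
So $\Gamma(f'')\ne0$.

\emph{Step 5: both signs occur.} Let $\nu$ be the center of $\cB$ plus a small nonresonant $\xi\in\1^\perp$. Let $f'$ be uniform on $\cB\cap(2\nu-\cB)$. This set contains a cube concentric with $\cB$ whose width exceeds $\omega$. Applying \eqref{eq:span} to that cube shows that Steps 1 to 3 hold for all densities that are positive on it. Under $f'$, the vectors $2\nu-p$ and $p$ have the same law, so $\E_{f'}g_\xi=0$ and $\E_{f'}\tau_\xi=0$. The construction in \eqref{eq:tilt} then gives excess throughput of either sign. Mixing in a small multiple of the uniform density on $\cB$ gives an element of $\cD$, and stability preserves the sign. \hfill$\square$

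\medskip
\textbf{Proof of Corollary~\ref{cor:fixed}.} Repeat Step 1 with $\hat p$ in place of $\xi$ and with $\delta$ as the only variable. Integrability of $\hat p$ justifies dominated convergence. The minimizers for $\eta<1$ form the set $2(1-\eta)K^\star$. The limit function is coercive, because $0<\E\,T_1(p)<\max_{\cE_1}T$ by Lemma~\ref{lem:single}. Its derivative at zero is $-\E\,\tau$, where $\tau=\tau_{\hat p}(p)$. If $\E\,\tau\ne0$, stability gives the claim. This condition is open because $\tau$ is bounded. If $\E\,\tau=0$, multiply the conditional density by $1+\gamma(\tau-\E[\tau\mid\hat p])$ with small $\gamma\ne0$. The new mean of $\tau$ is $\gamma\,\E\operatorname{Var}(\tau\mid\hat p)$, which is nonzero by (b) with $v=0$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:fy}.} Write
\[
u=\theta\1+\sigma\Big(\xi+\frac{\kappa}{1-\eta}\1\Big),\qquad\xi\in\1^\perp,\ \kappa\in\mathbb R .
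\]
By Lemma~\ref{lem:hom}, $\E\,L_\sigma(u,p)=\sigma F_\eta(\xi,\kappa)$, where
\[
F_\eta(\xi,\kappa)=\E\max_{e\in\cE_\eta}\big\{(\xi+Z)^\top q_\eta(e)-\kappa T(e)\big\}-\xi^\top\E\,q_\eta(z^\star_\eta)+\kappa\,\E\,T(z^\star_\eta).
\]
This function does not depend on $\sigma$. As in Step 1 above, $F_\eta\to F_1$ pointwise, and $F_1$ is coercive by \eqref{eq:span}.

We show that $F_1$ has a unique minimizer. Otherwise the minimizers contain a segment, with direction $(v,\alpha)\ne0$. Pick $(\xi,\kappa)$ in its relative interior, with $\kappa\ne0$ if $\alpha\ne0$. Orient the direction so that $\alpha\kappa\ge0$. Let $h_Y(y,\kappa)=\max_{(e,T)\in Y}\{y^\top e-\kappa T\}$. This function is convex and continuous, $Z$ has full support, and $F_1$ is constant on the segment. So for every $y\in\mathbb R^H$, the map $\gamma\mapsto h_Y(y+\gamma v,\kappa+\gamma\alpha)$ is affine near $\gamma=0$. By positive homogeneity, the same holds with $\kappa$ replaced by any positive multiple of it. The map is therefore locally affine at every $\gamma\ge0$, and hence affine on that ray. So $F_1$ is constant on a ray, which contradicts coercivity.

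Let $\kappa_f$ be the second coordinate of the unique minimizer. By stability, the minimizers of $F_\eta$ converge to that point. Since $(1-\eta)\theta\to-\omega$, we obtain $(1-\eta)u^\eta\to(\sigma\kappa_f-\omega)\1$. If this limit is nonzero, the projected forecast is eventually flat, and the battery idles by Lemma~\ref{lem:single}. \hfill$\square$

\end{document}
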